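\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\MBf}{\mathrm{MB}^{\mathrm{fix}}}
\newcommand{\MBd}{\mathrm{MB}^{\mathrm{det}}}
\newcommand{\MBr}{\mathrm{MB}^{\mathrm{rand}}}
\newcommand{\ag}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Strategic Classification with Limited Advance Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

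\begin{document}
\maketitle

\begin{abstract}
We study strategic classification in which each agent can move her feature vector within a ball of personalized, unknown radius. For a class of $n$ hypotheses, Shao, Blum and Montasser showed that a learner who sees the original feature vector before deploying a classifier makes $O(\log n)$ mistakes, whereas one who sees it only afterwards can be forced to make $n-1$. We determine how much of the vector has to be seen in advance.

Suppose that the learner receives a summary with $K=2^B$ possible values before deployment, and the whole vector afterwards. If the summary is computed by a fixed function, the optimal mistake bound under the best such function is $\Theta(n2^{-B/n}+\log n)$. In particular, $O(n)$ bits gain only a constant factor over no bits. If the function can be redesigned in each round, the optimal deterministic bound is $\Theta(n/K+\log n)$. For randomized learners we find the minimax number of mistakes up to universal constants for every $n$, $K$ and horizon $T$. It is $\Theta(T^{1/(K+1)}(\log n)^{K/(K+1)})$ when $\log n\le T\le n/K^2$. Thus, over $n^2$ rounds, a logarithmic mistake bound takes about $n\log n$, $\log n$ and $\log\log n$ bits in the three settings. All lower bounds allow improper learners. In the PAC model, one bit at prediction time gives the non-strategic sample complexity.
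\end{abstract}

\section{Introduction}
People who are evaluated by a classifier have a reason to alter the features it looks at, and strategic classification asks how to learn despite this \citep{hardt2016strategic}. A student who is given a take-home exam, for instance, may use outside help, and the teacher does not know how much help that student can obtain. \citet{shao2023} model this by \textit{ball manipulations} with personalized radii. Each agent can move within a ball around her original feature vector. The metric is known, but the radius varies between agents and is never revealed.

Their results show that timing matters a great deal in this model. If the learner sees the original feature vector $x_t$ before choosing the classifier $f_t$, their Strategic Halving algorithm makes at most $\log_2 n$ mistakes on a class of $n$ hypotheses. If $x_t$ is shown only after $f_t$ is chosen, $n-1$ mistakes can be unavoidable.

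The first assumption is demanding: the teacher must know each student's abilities exactly and may write a separate exam for each. More commonly she has a short record in a standard format, or she prepares a few versions of the exam and assigns one to each student. The protocol of \citet{shao2023} already provides for partial information through a \textit{context function} $C(x_t)$, but it was analyzed only when $C$ reveals everything or nothing.

In this work we allow any context function with $K$ values, and we let the learner design it. Our lower bounds therefore limit every possible way of summarizing the feature vector. We consider a function that is fixed once, a function that is updated deterministically, and a function that is updated at random. In each case we prove a lower bound that a simple variant of Strategic Halving matches up to a universal constant. The number of bits needed drops exponentially from each setting to the next.

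\paragraph{Related work}
Online strategic classification was first studied for linear classifiers \citep{dong2018,chen2020,ahmadi2021}. The closest work to ours is \citet{shao2023}. From it we take the model, the elimination rule, an instance built from permutations, and the device of shrinking a negative agent's radius when her ball would reach the target. With no context, their Theorems~3 and~4 bound the number of mistakes in $T$ rounds by $\Omega(\min\{T/(n\log n),n\})$ from below and by $O(\min\{\sqrt{T\log n},n\})$ from above. The case $K=1$ of our Theorem~\ref{thm:rand} closes this gap.

Another line of work assumes a known manipulation graph \citep{ahmadi2023,cohen2024,ahmadi2024}. There, \citet{cohen2024} also find an exponential gap between seeing $x_t$ before and after deployment. For randomized learners who see only manipulated features, \citet{hutton2026} prove bounds of $O(\min\{\sqrt{T\log n},n\})$ and $\Omega(\min\{\sqrt T,n\})$, and versions of both for the Littlestone dimension. \citet{shao2025} restrict information in the other direction, by withholding the classifier from the agents. We know of no earlier bound in terms of the size of the learner's context.

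Outside the strategic setting, \citet{bhaskara2023} let an online learner ask which of a few actions will have the smallest loss, and show that two candidates already make the regret independent of the horizon. Our context cannot depend on the radius or the label, and every constant number of candidates leaves a power of $T$. Our adaptive algorithm is a relative of choosing a quicksort pivot from a sample \citep{hoare1962}. Our lower bound for fixed contexts uses the Sauer--Shelah lemma \citep{sauer1972} and a bound on intersecting families that comes from the random walk method of \citet{frankl1978}; see \citet{filmus2016} for sharp versions. The step from a shattered set to intersecting families is inspired by the use of Kneser graphs in \citet{moran2020}.

\section{Model}\label{sec:model}
\paragraph{Strategic classification}
An \textit{instance} consists of a metric space $(\cX,d)$ and a finite class $\cH$ of classifiers, both known to the learner. We identify a classifier with its positive region $f\subseteq\cX$ and write $d(x,f)=\min_{x'\in f}d(x,x')$, with $d(x,\emptyset)=\infty$. As in \citet{shao2023}, these minima are assumed to be attained. All our lower bounds use finite spaces.

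An \textit{agent} $(x,r,y)$ has a feature vector $x\in\cX$, a radius $r\ge0$ and a label $y\in\{+1,-1\}$. If $d(x,f)\le r$, she moves to a closest point $\Delta\in f$ and is \textit{accepted}: the prediction is $\hat y=+1$. Otherwise she stays at $\Delta=x$ and is \textit{rejected}: $\hat y=-1$. Ties among closest points are broken by a fixed rule, so $\Delta$ is determined by $(x,f,\hat y)$. The classifier makes a mistake if $\hat y\ne y$.

\paragraph{Online learning}
We work in the realizable setting. The environment knows the learner's algorithm, fixes a target $h^*\in\cH$, and presents only agents on which $h^*$ makes no mistake. Let $K\ge1$ be an integer, and call $B=\log_2K$ the number of bits of context.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Protocol 1} Round $t$ with $K$ context values
\begin{enumerate}
\item The environment picks $(x_t,r_t,y_t)$. It may use the earlier rounds, but not the learner's random choices in this round.
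\item The learner picks $C_t:\cX\to[K]$, observes $C_t(x_t)$, and deploys any $f_t\subseteq\cX$.
\item The learner observes $x_t$, $\Delta_t$, $y_t$ and $\hat y_t$.
\end{enumerate}}}
\end{center}

We distinguish three settings by how $C_t$ is chosen.
\begin{itemize}
\item \textit{Fixed context.} One deterministic function $C$ is used in all rounds, as in the protocol of \citet{shao2023}. It may be tailored to the instance and the horizon, and $f_t$ may still be randomized. This describes a record in a standard format.
\item \textit{Adaptive context, deterministic learner.} The function $C_t$ may depend on the history, and the learner uses no randomness.
\item \textit{Adaptive context, randomized learner.} The learner is unrestricted.
\end{itemize}
Given the history and the learner's random bits, $f_t$ is a function of $C_t(x_t)$. It therefore belongs to a set of at most $K$ classifiers that does not depend on $x_t$, which we call the \textit{menu} of round $t$. The adaptive settings thus describe a teacher who prepares $K$ versions of the exam and then assigns one. Setting $K=1$ gives the setting $(\perp,(x,\Delta))$ of \citet{shao2023}, and taking $C$ to be the identity gives their setting $(x,\Delta)$.

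\begin{definition}
For an instance and one of the three settings, the minimax mistake bound is the infimum over learners of the supremum over environments of the expected number of mistakes in $T$ rounds. Its supremum over all instances with $|\cH|\le n$ is denoted by $\MBf(n,K,T)$, $\MBd(n,K,T)$ or $\MBr(n,K,T)$, respectively.
\end{definition}

\paragraph{PAC learning}
Here the agents are drawn i.i.d.\ from a distribution $\cD$ on which some $h^*\in\cH$ almost surely makes no mistake. After $T$ rounds, the learner outputs a \textit{predictor with $K$ context values}, that is, a randomized rule for performing step~2 of the protocol. Its loss is its probability of a mistake on a fresh agent from $\cD$.

Throughout, $n\ge2$, $a^+=\max\{a,0\}$, and $\ln^+a=(\ln a)^+$. The constants hidden in our theorems are universal. In particular, they do not depend on $K$.

\section{Overview of Results}
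Strategic Halving uses $x_t$ only through the order in which it ranks the hypotheses by distance. That order takes about $n\log_2n$ bits to describe. Much of it seems unnecessary, since the algorithm only needs an approximate median of the surviving hypotheses. This leads to our question.
\begin{center}
\textbf{\textit{How many bits about an agent must be known in advance for a logarithmic mistake bound?}}
\end{center}
The answer depends on how the bits are chosen.
\begin{itemize}
\item \textit{Fixed context.} Almost the whole ranking is needed. The mistake bound is $\Theta(n2^{-B/n}+\log n)$, so each halving of the bound costs about $n$ more bits. No encoding beats reporting a rounded rank for each hypothesis by more than a constant factor. The lower bound holds for randomized learners and i.i.d.\ agents.
\item \textit{Adaptive context, deterministic learner.} The mistake bound is $\Theta(n2^{-B}+\log n)$, so each halving costs one bit.
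\item \textit{Adaptive context, randomized learner.} At long horizons the bound is the same as for deterministic learners. Before that it grows as $T^{1/(2^B+1)}$, up to a logarithmic factor that we determine. Each bit roughly halves the \textit{exponent}.
\end{itemize}
In the PAC model, $O(\log(n/\delta)/\epsilon)$ samples suffice with no context in training and one bit at prediction time. Table~\ref{tab:res} collects the online results. Our main contributions are the lower bounds in its first and third rows.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
context & mistake bound & bits for $O(\log n)$ mistakes\\\hline
fixed & $\Theta(nK^{-1/n}+\log n)$ (Thm~\ref{thm:fix}) & $n\log_2\frac{n}{\log n}-O(n)$\\\hline
adaptive, deterministic & $\Theta(n/K+\log n)$ (Thm~\ref{thm:det}) & $\log_2\frac{n}{\log n}-O(1)$\\\hline
adaptive, randomized & $\Theta\big(T^{\frac1{K+1}}(\log n)^{\frac K{K+1}}\big)$ (Thm~\ref{thm:rand}) & $\log_2\log n-O(1)$\\\hline
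\end{tabular}
\caption{The three mistake bounds hold for $T\ge n^2$, for $T\ge n$, and for $\log n\le T\le n/K^2$, respectively. Theorem~\ref{thm:rand} gives the third for every $T$. The last column is necessary and sufficient at $T=n^2$ (Corollary~\ref{cor:bits}).}
\label{tab:res}
\end{table}

\section{Fixed Context Functions}\label{sec:fixed}
We first describe the update rule shared by our algorithms and the instance shared by our lower bounds.

Each algorithm keeps a version space $\VS$, initially $\cH$, and deploys a member of it. It updates $\VS$ by the \textit{elimination rule} of Strategic Halving. After accepting a negative agent, it removes every $h$ with $d(x_t,h)\le d(x_t,f_t)$. After rejecting a positive agent, it removes every $h$ with $d(x_t,h)\ge d(x_t,f_t)$. The removed hypotheses would have made the same mistake, so $h^*$ always survives.

Given $x$, sort the hypotheses by increasing $d(x,\cdot)$, breaking ties by a fixed order. If $h$ has rank $j$ within $\VS$, define its \textit{depth} as $\min\{j,|\VS|+1-j\}$. Then
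\begin{equation}\label{eq:depth}
\text{a mistake by a hypothesis of depth $j$ removes at least $j$ hypotheses.}
\end{equation}

\begin{example}[The permutation instance]\label{eg:perm}
Let $\cX=[n]\cup\Pi_n$, where $\Pi_n$ is the set of orderings of $[n]$. We call the points of $[n]$ leaves, and let $\cH=\{\{i\}:i\in[n]\}$. Set $d(\pi,i)=1+j/n$ if leaf $i$ is the $j$-th entry of $\pi$, and put all other pairs of distinct points at distance $1$. Every nonzero distance lies in $[1,2]$, so $d$ is a metric.

A prefix of $\pi$ is the set of its first $j$ entries, for some $0\le j\le n$. For a prefix $A$ of $\pi$, write $\ag{\pi,A,y}$ for the agent $(\pi,1+|A|/n,y)$. For every classifier $f\subseteq\cX$,
\begin{equation}\label{eq:accept}
f\text{ accepts }\ag{\pi,A,y}\iff f\cap(\Pi_n\cup A)\ne\emptyset.
\end{equation}
\end{example}
Our proofs use the metric only through \eqref{eq:accept}. The finite subset of Euclidean space in the proof of Theorem~7 of \citet{shao2023} has the same property for suitable radii, and could be used instead.

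\begin{theorem}\label{thm:fix}
For all $K\ge1$ and $T\ge n^2$,
\[
\MBf(n,K,T)=\Theta\big(nK^{-1/n}+\log n\big).
\]
The upper bound is achieved by a deterministic learner at every horizon. The lower bound holds even for i.i.d.\ agents.
\end{theorem}

For the upper bound, the context cuts the ranking of $\cH$ into $\lfloor K^{1/n}\rfloor$ buckets and reports the bucket of each hypothesis. This locates an approximate median of $\VS$ until $\VS$ is about as small as a bucket.

For the lower bound, the environment uses only permutations from a set $F$ of size at least $n!/K$ on which $C$ is constant. It is natural to look for many leaves that are shattered by the prefixes of members of $F$, and to hide the target among them. This is not enough. The learner may deploy leaves from outside the shattered set, including eliminated leaves and unions of leaves, and the context might certify that such a classifier lies in the middle of the set. We handle this in three steps.
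\begin{enumerate}
\item Counting over all scales gives a window of positions in which the prefixes form a rich family, and hence shatter a large set.
\item Within the shattered set we find a set $V$ of candidate targets that lies inside one prefix. Every leaf in that prefix also belongs to a prefix containing very few members of $V$. The reason is that the subsets on which a given leaf would violate this form an intersecting family, which has exponentially small measure.
\item A positive agent with the first prefix forces the learner to deploy a point that she can reach. Every such point can also be reached by a negative agent who reveals little about $V$.
\end{enumerate}
The logarithmic losses in the first two steps depend only on the ratio of the window to the shattered set. The first step gains a power of the same ratio, which is why the result is tight. The proof is in Appendix~\ref{app:fix}.

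\section{Adaptive Context Functions}
A context function that depends on the history can spend its bits on the current version space. Algorithm~\ref{alg:menu} asks which of $K$ surviving hypotheses is deepest. With $K=1$ and random menus it is the algorithm MWMR of \citet{shao2023}, and with $K\ge n$ it is Strategic Halving. We show that it is optimal for all values in between.

\begin{algorithm}[H]
\caption{Menu Halving}\label{alg:menu}
\begin{algorithmic}[1]
\STATE Set $\VS_1=\cH$.
\FOR{$t=1,2,\ldots$}
\STATE Choose a menu of $\min\{K,|\VS_t|\}$ distinct members of $\VS_t$.
\STATE Let $C_t(x)$ be the index of a member of the menu whose depth in $\VS_t$, given $x$, is largest.
\STATE Deploy the member with index $C_t(x_t)$.
\STATE After a mistake, obtain $\VS_{t+1}$ by the elimination rule. Otherwise set $\VS_{t+1}=\VS_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Deterministic Learners}
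At most two hypotheses have any given depth, so the deepest of $K$ has depth at least $K/2$. Conversely, an environment that knows the menu can force a mistake that rules out at most $K$ targets. These observations give the following theorem, proved in Appendix~\ref{app:det}.

\begin{theorem}\label{thm:det}
For all $K\ge1$ and $T\ge n$, we have $\MBd(n,K,T)=\Theta(n/K+\log n)$. However its menus are chosen, Algorithm~\ref{alg:menu} makes at most $2n/K+\log_2n$ mistakes.
\end{theorem}

\subsection{Randomized Learners}
\subsubsection{Online Learning}
If the menu is random, the environment has to guess all $K$ of its members. Define
\begin{equation}\label{eq:params}
\tau=T^{\frac1{K+1}},\qquad \Lambda=\ln\Big(e+\frac{n}{K\tau}\Big),\qquad \Psi=T^{\frac1{K+1}}\Lambda^{\frac K{K+1}}.
\end{equation}

\begin{theorem}\label{thm:rand}
For all $K\ge1$ and $T\ge1$,
\[
\MBr(n,K,T)=\Theta\Big(\min\Big\{T,\ \log n+\min\Big\{\frac nK,\Psi\Big\}\Big\}\Big).
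\]
The upper bound is achieved by Algorithm~\ref{alg:menu} with uniformly random menus, without knowledge of $T$. If $n\ge K\tau^2$, the lower bound holds even for i.i.d.\ agents.
\end{theorem}

The rate balances two quantities. The whole menu falls among the most extreme $q$-fraction of $\VS_t$ with probability at most $q^K$. Any other mistake removes a fraction of order $q$, and this can happen about $\Lambda/q$ times. Equating $Tq^K$ and $\Lambda/q$ gives $\Psi$.

For the lower bound, the environment places a random set of leaves, of mass about $q$, nearest to the agent. Since the feature vector is revealed afterwards, this set is drawn without reference to the target. The learner could also make mistakes on purpose to test whether the set contains the target. To limit what such tests reveal, half of the negative agents have a short radius even when a long one would be consistent. The target then becomes prominent only after it has been included in about $\Lambda$ tests, and this takes about $\Lambda/q$ tests in total. The proof is in Appendix~\ref{app:rand}.

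Two consequences are derived in Appendix~\ref{app:cor}. The first answers our question.

\begin{corollary}\label{cor:bits}
Let $T=n^2$ and $n\to\infty$. The minimax mistake bound is $O(\log n)$ if and only if
\begin{itemize}
\item $B\ge n\log_2(n/\log n)-O(n)$, for a fixed context;
\item $B\ge\log_2(n/\log n)-O(1)$, for an adaptive context and a deterministic learner;
\item $B\ge\log_2\log n-O(1)$, for an adaptive context and a randomized learner.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:none}
In the setting $(\perp,(x,\Delta))$, the minimax mistake bound over classes of size at most $n$ is
$\Theta\big(\min\big\{T,\,n,\,\sqrt{T\ln(e+n/\sqrt T)}\big\}\big)$ for every $T$.
\end{corollary}
Applying Theorem~3 of \citet{shao2023} with fewer hypotheses already gives $\min\{n,\sqrt T\}$ up to a logarithmic loss. Corollary~\ref{cor:none} supplies the growth in $n$ and shows that MWMR is optimal at all horizons.

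\subsubsection{PAC Learning}
By Theorem~\ref{thm:rand}, a constant number of bits cannot give a logarithmic mistake bound, even for i.i.d.\ agents. If mistakes during training are not counted, one bit is enough.

\begin{theorem}\label{thm:pac}
Let $\epsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg:menu} with $K=1$ and uniformly random menus on $T\ge16\ln(n/\delta)/\epsilon$ i.i.d.\ agents. Output the following predictor with two context values: draw $t$ uniformly from $[T]$, draw $h,h'$ independently and uniformly from $\VS_t$, and deploy whichever is deeper in $\VS_t$ for the new agent. With probability at least $1-\delta$, its loss is at most $\epsilon$.
\end{theorem}

This matches the worst-case lower bound for non-strategic learning \citep{ehkv1989}. At constant confidence, \citet{shao2023} give $O(\log n\log\log n/\epsilon)$ samples with the full feature vector as context, and $O(\log^2n/\epsilon)$ with none. Our predictor needs its bit at prediction time, so it does not replace the latter result. The proof is in Appendix~\ref{app:pac}.

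\section{Discussion and Open Problems}
We have determined how far the advance information used by Strategic Halving can be reduced. With a fixed context it can be reduced only by a lower-order term. Adaptivity gives an exponential saving and randomization gives a second one, and neither saving can be improved. Several questions remain.

\paragraph{Short horizons}
The lower bound of Theorem~\ref{thm:fix} uses $n^2$ rounds. At shorter horizons, is a fixed context of $B$ bits still equivalent to replacing $n$ by $n2^{-B/n}$ in Corollary~\ref{cor:none}, up to an additive $O(\log n)$?

\paragraph{Random contexts without adaptivity}
One could draw $C_t$ independently in each round from a fixed distribution. Theorem~\ref{thm:rand} gives a lower bound for such learners, but we do not know their optimal rate.

\paragraph{Limited feedback}
We restricted what is seen before deployment and allowed the whole feature vector to be seen afterwards. Our lower bounds remain valid with less feedback. Our algorithms, however, need $x_t$ for the elimination rule, and the joint trade-off is open.

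\appendix
\section{Technical Lemmas}
\subsection{The non-strategic lower bound}
The following standard fact supplies the logarithmic term in all our lower bounds.
\begin{lemma}\label{lmm:classic}
There is an instance with $|\cH|\le n$ on which every learner, even one that sees $x_t$ in advance, makes at least $\frac14\min\{T,\lfloor\log_2n\rfloor\}$ mistakes in expectation under some realizable i.i.d.\ environment.
\end{lemma}
\begin{proof}
Let $\cX$ have $D=\lfloor\log_2n\rfloor$ points and let $\cH$ contain all its subsets. Choose the target uniformly. Give each agent radius $0$ and a uniformly random feature vector. The point $x_t$ is new with probability at least $1-(t-1)/D$, and on a new point the learner errs with probability $1/2$. Sum over $t\le\min\{T,D\}$, and fix a target for which the expected number of mistakes is at least the average.
\end{proof}

\subsection{Intersecting families}
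For a finite set $W$, let $\mu$ be the law of a random subset that contains each element independently with probability $1/3$. The next bound is known \citep{frankl1978,filmus2016}. We include a short proof by the induction method of \citet{talagrand1995}.
\begin{lemma}\label{lmm:intersect}
If $\cB\subseteq2^W$ and $|U\cap U'|\ge j$ for all $U,U'\in\cB$, including $U=U'$, then $\mu(\cB)\le2^{-j}$.
\end{lemma}
\begin{proof}
For any nonempty family $\cB$, let $c_\cB(U)=\min_{U'\in\cB}|U\cap U'|$. We show that
\begin{equation}\label{eq:tal}
\mu(\cB)\cdot\E_{U\sim\mu}\big[4^{c_\cB(U)}\big]\le1.
\end{equation}
Under the hypothesis of the lemma, $c_\cB\ge j$ on $\cB$, so \eqref{eq:tal} gives $\mu(\cB)^24^j\le1$.

We induct on $|W|$, the case $W=\emptyset$ being trivial. Fix $w\in W$. Let $\cB_0=\{U\in\cB:w\notin U\}$ and $\cB_1=\{U\setminus\{w\}:w\in U\in\cB\}$, and let $b_0,b_1$ be their measures as families on $W\setminus\{w\}$. Then $\mu(\cB)=(2b_0+b_1)/3$. With $c_\emptyset=\infty$, we have
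\[
c_\cB(U)=\min\big\{c_{\cB_0}(U\setminus\{w\}),\ c_{\cB_1}(U\setminus\{w\})+\mathbf 1(w\in U)\big\}.
\]
If $b_0\ge b_1$, the expectation in \eqref{eq:tal} is at most $1/b_0\le1/\mu(\cB)$ by induction.

Otherwise, put $z=b_0/b_1\in[0,1)$. By induction, the expectation is at most $1/b_1$ given $w\notin U$, and at most $\min\{1/b_0,4/b_1\}$ given $w\in U$. The left side of \eqref{eq:tal} is therefore at most
\[
\tfrac19(2z+1)\big(2+\min\{1/z,4\}\big).
\]
For $z\le1/4$, this is at most $\frac19\cdot\frac32\cdot6=1$. For $1/4\le z<1$, it equals $1+(4z-1)(z-1)/(9z)\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fix}}\label{app:fix}
\paragraph{Upper bound}
Let $L=\lfloor K^{1/n}\rfloor\ge K^{1/n}/2$ and $b=\lceil n/L\rceil$. If $h$ has rank $j$ within $\cH$ given $x$, assign it to bucket $\lceil j/b\rceil\in[L]$. Let $C(x)$ list the buckets of all hypotheses. This takes at most $L^n\le K$ values.

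Let $v=|\VS|$. From $C(x_t)$, the learner finds the bucket containing the hypothesis of rank $\lceil v/2\rceil$ within $\VS$, and deploys any member of $\VS$ from that bucket. Its depth is at least $v/2-b$. By \eqref{eq:depth}, each mistake removes a quarter of $\VS$ while $v\ge4b$, and at least one hypothesis afterwards. The number of mistakes is at most $\log_{4/3}n+4b=O(\log n+nK^{-1/n})$.

\paragraph{A window with many prefixes}
We turn to the lower bound, which uses Example~\ref{eg:perm}. For $F\subseteq\Pi_n$ and disjoint $P,R\subseteq[n]$, define
\[
\cG(P,R)=\{S\subseteq R:\ P\cup S\text{ is a prefix of some }\pi\in F\}.
\]

\begin{lemma}\label{lmm:window}
Let $\lambda\ge2$ be real and suppose that $|F|\ge(64\lambda)^n$. Then there are disjoint $P,R\subseteq[n]$ with $|R|\ge\lambda$ and $|\cG(P,R)|\ge2^{\sqrt{\lambda|R|}}$.
\end{lemma}
\begin{proof}
Suppose not. Let $a(P,R)$ count the orderings $\sigma$ of $R$ such that some $\pi\in F$ begins with the elements of $P$, in any order, followed by $\sigma$. Let $a(N)$ be the maximum of $a(P,R)$ over disjoint pairs with $|R|=N$.

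For $N\ge\lambda$, put $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. Grouping the orderings by the set of their first $N_1$ entries gives
\[
a(P,R)\le\sum_{S\in\cG(P,R),\ |S|=N_1}a(P,S)\,a(P\cup S,R\setminus S),
\]
and hence
\begin{equation}\label{eq:rec}
a(N)\le2^{\sqrt{\lambda N}}a(N_1)\,a(N_2).
\end{equation}
We claim that $a(N)\le(64\lambda)^N2^{-3\sqrt{\lambda N}}$ for all integers $N$ with $\lambda/3\le N\le n$.

If $N<\lambda$, this follows from $a(N)\le N!\le\lambda^N$ and $3\sqrt{\lambda N}\le3\sqrt3N\le6N$. If $N\ge\lambda\ge2$, then $N_1,N_2\in[N/3,2N/3]$, so the claim holds for both by induction. Moreover,
\[
\sqrt{N_1}+\sqrt{N_2}\ge\big(\sqrt{1/3}+\sqrt{2/3}\big)\sqrt N\ge\tfrac43\sqrt N.
\]
Substituting in \eqref{eq:rec} gives $a(N)\le(64\lambda)^N2^{\sqrt{\lambda N}-4\sqrt{\lambda N}}$, as claimed.

Finally, $n^n\ge|F|\ge(64\lambda)^n$ implies $n\ge\lambda$. Thus $|F|=a(n)<(64\lambda)^n$, a contradiction.
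\end{proof}

\paragraph{Choosing the candidate targets}
Recall that a family $\cG$ shatters $W$ if every subset of $W$ has the form $S\cap W$ with $S\in\cG$.

\begin{lemma}\label{lmm:trap}
Suppose that $|R|=N$ and that $\cG\subseteq2^R$ shatters a set of size $D\ge1$. Let $k=\lceil\log_2(6N/D)\rceil$. Then there are $S_0\in\cG$ and $V\subseteq S_0$ with $|V|\ge D/6$ such that, for each $i\in S_0$, some $S_i\in\cG$ satisfies
\[
i\in S_i\qquad\text{and}\qquad|S_i\cap V|\le k.
\]
\end{lemma}
\begin{proof}
Let $W$ be the shattered set. For each $U\subseteq W$, fix $S(U)\in\cG$ with $S(U)\cap W=U$. For $i\in R$, define
\[
c_i(U)=\begin{cases}\min\{|U\cap U'|:\ U'\subseteq W,\ i\in S(U')\}&\text{if }i\in S(U),\\0&\text{otherwise.}\end{cases}
\]
Let $j\ge1$. If $c_i(U)\ge j$ and $c_i(U')\ge j$, then $i\in S(U')$, and so $|U\cap U'|\ge c_i(U)\ge j$. Lemma~\ref{lmm:intersect} thus gives $\mu(\{U:c_i(U)\ge j\})\le2^{-j}$. Summing over $j>k$ yields $\E_{U\sim\mu}(c_i(U)-k)^+\le2^{-k}$. Hence
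\[
\E_{U\sim\mu}\Big[|U|-\sum_{i\in R}(c_i(U)-k)^+\Big]\ge\frac D3-N2^{-k}\ge\frac D6.
\]
Fix $U$ for which the bracket is at least $D/6$, and set $S_0=S(U)$. For $i\in S_0$, let $U_i$ attain the minimum defining $c_i(U)$, and set $S_i=S(U_i)$. Then $i\in S_i$, and $S_i\cap U=U_i\cap U$ has $c_i(U)$ elements. Mark $(c_i(U)-k)^+$ of these elements. After this is done for every $i\in S_0$, the unmarked elements of $U$ form the required set $V$.
\end{proof}

\paragraph{Construction of the distributions}
Fix a learner with context function $C$. Let $F\subseteq\Pi_n$ be a largest set on which $C$ is constant. Then
\[
|F|\ge\frac{n!}{K}\ge(64\lambda)^n,\qquad\text{where }\lambda=\frac{nK^{-1/n}}{64e}.
\]
If $\lambda<2$, the lower bound follows from Lemma~\ref{lmm:classic}. Otherwise, take $P,R$ from Lemma~\ref{lmm:window}, and write $\cG=\cG(P,R)$ and $N=|R|$. Let $D$ be the largest size of a set shattered by $\cG$. Since $|\cG|\ge4$, we have $D\ge1$. Take $k$, $V$, $S_0$ and the sets $S_i$ from Lemma~\ref{lmm:trap}.

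Put $\rho=N/D\ge1$. The Sauer--Shelah lemma states that $|\cG|\le(eN/D)^D$. Therefore $D\log_2(e\rho)\ge\sqrt{\lambda\rho D}$, that is, $D\ge\lambda\rho/\log_2^2(e\rho)$. Since $k\le\log_2(12\rho)$,
\begin{equation}\label{eq:ratio}
\frac{|V|}{2k}\ge\frac{\lambda\rho}{12\log_2^3(12\rho)}\ge c\lambda,
\qquad\text{where }c=\inf_{\rho'\ge1}\frac{\rho'}{12\log_2^3(12\rho')}>0.
\end{equation}

For each $i\in\{0\}\cup S_0$, choose $\pi_i\in F$ with prefix $P\cup S_i$. Define the agents
\[
z_0=\ag{\pi_0,P\cup S_0,+1},\qquad z_i=\ag{\pi_i,P\cup S_i,-1}\quad(i\in S_0).
\]
There are at most $n+1$ of them, and they all have the same context. Every classifier $f$ errs on at least one. Indeed, if $f$ is correct on $z_0$, then by \eqref{eq:accept} it meets $\Pi_n\cup P\cup S_0$. If it meets $\Pi_n\cup P$, it accepts $z_i$ for every $i$ in the nonempty set $S_0$. If it contains some $i\in S_0$, it accepts $z_i$.

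Let $\cD_0$ draw $i$ uniformly from $\{0\}\cup S_0$ and return $z_i$. For $j\in V$, let $\cD_j$ do the same, except that it returns $\ag{\pi_i,\emptyset,-1}$ when $i\ne0$ and $j\in S_i$. Since $j\in S_0$ and $j\notin P$, the distribution $\cD_j$ is realized by $\{j\}$. The distribution $\cD_0$ is not realizable and is used only for comparison.

\paragraph{Mistake analysis}
Run the learner on $\cD_0$ and on every $\cD_j$, using the same indices and the same random bits. We continue the run on $\cD_0$ forever, letting the learner deploy $\emptyset$ wherever its behavior is undefined. Let $s=\lfloor|V|/(2k)\rfloor$. Since $k\ge3$, we have $s\le n/6$.

The context is constant, so $f_t$ is independent of the index drawn in round $t$. Hence the run on $\cD_0$ errs in each round with conditional probability at least $1/(n+1)$. The expected time of its $s$-th mistake is at most $s(n+1)\le n^2/2$. By Markov's inequality, it makes $s$ mistakes within $n^2$ rounds with probability at least $1/2$.

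Replacing $z_i$ by $\ag{\pi_i,\emptyset,-1}$ preserves the feature vector and the label. It can change the learner's observation only if $z_i$ would have been accepted. So the runs on $\cD_0$ and $\cD_j$ agree until the former errs on some $z_i$ with $i\ne0$ and $j\in S_i$. Each mistake of the run on $\cD_0$ affects at most $k$ values $j\in V$ in this way. Thus at least $|V|-sk\ge|V|/2$ of the runs agree with it through its $s$-th mistake.

Averaging over $j\in V$, some $\cD_j$ forces at least $s/4$ mistakes in expectation within $n^2$ rounds. By \eqref{eq:ratio}, this is at least $(c\lambda-1)/4$. Combining this with Lemma~\ref{lmm:classic} gives $\MBf(n,K,T)=\Omega(nK^{-1/n}+\log n)$.\qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
\paragraph{Upper bound}
The deployed hypothesis has depth at least $\min\{K,|\VS_t|\}/2$. By \eqref{eq:depth}, a mistake removes at least $K/2$ hypotheses if $|\VS_t|\ge K$, and at least half of them otherwise. Hence, from any round in which the version space has size $v$, the number of further mistakes is at most
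\begin{equation}\label{eq:det}
2v/K+\log_2n.
\end{equation}

\paragraph{Lower bound}
We use Example~\ref{eg:perm}. In each round the environment can compute the menu. It selects one leaf from each member that contains a leaf, obtaining a set $A$ with $|A|\le K$. It takes any $\pi$ with prefix $A$ and computes the classifier $f$ that the learner would deploy for $\pi$. It presents $\ag{\pi,[n],+1}$ if $f=\emptyset$, and $\ag{\pi,A,-1}$ otherwise.

By \eqref{eq:accept}, the learner errs in both cases, and $\{j\}$ is correct for every $j\notin A$. After $\lfloor(n-1)/K\rfloor$ rounds, some leaf has avoided all the sets $A$. The learner is deterministic, so this leaf can be fixed as the target in advance. Lemma~\ref{lmm:classic} supplies the term $\log n$.\qed

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
With the notation of \eqref{eq:params}, set $q=(\Lambda/T)^{1/(K+1)}$. We will use
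\begin{equation}\label{eq:q}
Tq^K=\frac\Lambda q=\Psi,\qquad q\ge\frac1\tau,\qquad1\le\Lambda\le\ln(e+n).
\end{equation}

\paragraph{Upper bound}
The number of mistakes is at most $T$, and it is at most $2n/K+\log_2n$ by Theorem~\ref{thm:det}. It remains to prove the bound $O(\Psi+\log n)$. If $q\ge1$, then $T\le\Psi$ and we are done. So assume $q<1$.

Write $v_t=|\VS_t|$, and call round $t$ \textit{shallow} if $f_t$ has depth at most $qv_t/2$. If $v_t\le K$, the round is not shallow. Otherwise, it is shallow only if all $K$ members of the menu lie among the at most $qv_t$ hypotheses of depth at most $qv_t/2$. Given the past and $x_t$, this has probability at most $q^K$. So the expected number of shallow rounds is at most $Tq^K$.

A mistake in any other round multiplies $v_t$ by at most $1-q/2\le e^{-q/2}$. At most $1+\frac2q\ln^+(nq/K)$ such mistakes occur while $v_t\ge K/q$. Once $v_t<K/q$, at most $2/q+\log_2n$ mistakes remain, by \eqref{eq:det}. Finally, $\ln^+(nq/K)\le\Lambda+\ln\Lambda\le2\Lambda$. The expected number of mistakes is therefore at most
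\[
Tq^K+1+\frac{4\Lambda}q+\frac2q+\log_2n\le7\Psi+1+\log_2n.
\]

\paragraph{A general lower bound}
For $u\in\mathbb R^n$ and $A\subseteq[n]$, write $u(A)=\sum_{i\in A}u_i$.

\begin{lemma}\label{lmm:main}
Let $p,\theta\in(0,1]$ and $\beta\in(0,1/8]$, with $n\theta\ge8$. Suppose that for every $u\in[0,\theta]^n$ with $u([n])\le1$, there is a distribution $\nu_u$ on subsets of $[n]$ such that $A\sim\nu_u$ satisfies
\begin{enumerate}
\item[(i)] $\Pr(J\subseteq A)\ge p$ for every $J\subseteq[n]$ with $|J|\le K$;
\item[(ii)] $\E(u(A)-\beta)^+\le\beta p$.
\end{enumerate}
Then, for every learner with $K$ context values on Example~\ref{eg:perm}, some realizable environment forces at least
\[
\frac1{32}\min\Big\{pT,\ \frac1{8\beta}\log_2\frac{n\theta}8\Big\}
\]
mistakes in expectation. If $\nu_u$ does not depend on $u$, its agents are i.i.d.
\end{lemma}

\begin{proof}
\textbf{Construction of the environment.}
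Draw $I$ uniformly from $[n]$ and let the target be $\{I\}$. The environment keeps weights $W_{t,i}$, starting from $W_{1,i}=1$. Let $Z_t=\sum_iW_{t,i}$ and $w_t=W_t/Z_t$. Call leaf $i$ \textit{light} at time $t$ if $w_{t,i}\le\theta$, and \textit{heavy} otherwise. Let $u_t$ agree with $w_t$ on light leaves and vanish on heavy ones.

In round $t$, draw $A_t\sim\nu_{u_t}$. Let $x_t$ list $A_t$ in increasing order and then the other leaves in increasing order. Using fresh randomness, present
\[
\begin{cases}
\ag{x_t,[n],+1}&\text{with probability }1/2,\\
\ag{x_t,\emptyset,-1}&\text{with probability }1/4,\\
\ag{x_t,A_t,-1}\text{ if }I\notin A_t,\text{ and }\ag{x_t,\emptyset,-1}\text{ otherwise}&\text{with probability }1/4.
\end{cases}
\]
The target is correct on all these agents.

Call the round a \textit{test} if $y_t=-1$, $f_t\subseteq[n]$ and $f_t\cap A_t\ne\emptyset$. After a test, the weights of the leaves in $A_t$ are set to zero if $\hat y_t=+1$, and doubled if $\hat y_t=-1$. No other weight ever changes. The weight of $I$ is never set to zero, so $Z_t>0$.

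This environment does not use the learner's random bits. It therefore suffices to prove the bound with those bits fixed, then average over them, and finally fix the best value of $I$. If $\nu_u$ does not depend on $u$, the agents are i.i.d.\ once $I$ is fixed.

\textbf{The posterior.}
Let $\cF_t$ be the history $(A_{t'},f_{t'},y_{t'},\hat y_{t'})_{t'<t}$. It determines $W_t$ and everything that the learner has seen before round $t$. Given $\cF_t$, the triple $(A_t,f_t,y_t)$ is independent of $I$. By \eqref{eq:accept}, this triple determines $\hat y_t$ unless the round is a test. In a test, $\hat y_t=-1$ if $I\in A_t$, and $\hat y_t$ is uniform if $I\notin A_t$. Bayes' rule and induction now give
\begin{equation}\label{eq:post}
\Pr(I=i\mid\cF_t)=\Pr(I=i\mid\cF_t,A_t)=w_{t,i}.
\end{equation}
Consider a test with $a=w_t(A_t)$. The total weight is multiplied by $1-a$ with probability $(1-a)/2$, and by $1+a$ with probability $(1+a)/2$. Thus $n/Z_t$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality,
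\begin{equation}\label{eq:ville}
\Pr(Z_t\le n/8\text{ for some }t\le T)\le1/8.
\end{equation}

\textbf{Exposed rounds.}
Call round $t$ \textit{exposed} unless $f_t$ is a nonempty subset of $[n]\setminus A_t$. Let $\xi_t$ be the indicator that it is exposed, which is determined by $\cF_t$ and $A_t$. Every test is exposed. Let $\sigma$ be the first $t\le T$ with $u_t([n])<1/2$, or $T+1$ if there is none. The event $\{t<\sigma\}$ is determined by $\cF_t$. Define
\[
\Gamma=\E\sum_{t<\sigma}\xi_t,\qquad Q=\E\sum_{t<\sigma}\xi_t\,u_t(A_t).
\]

The menu of round $t$ is determined by $\cF_t$. Form $J$ by taking one leaf from each member that is a nonempty subset of $[n]$. If $J\subseteq A_t$, the round is exposed whichever member is deployed. By (i), we have $\E[\xi_t\mid\cF_t]\ge p$, and so
\begin{equation}\label{eq:G1}
\Gamma\ge p\,\E[\sigma-1].
\end{equation}
Since $\xi_tu_t(A_t)\le\beta\xi_t+(u_t(A_t)-\beta)^+$, condition (ii) and \eqref{eq:G1} give
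\begin{equation}\label{eq:G2}
Q\le\beta\Gamma+\beta p\,\E[\sigma-1]\le2\beta\Gamma.
\end{equation}

Now condition on $\cF_t$ and $A_t$, and suppose that the round is exposed. If $f_t$ is empty or meets $\Pi_n$, it errs with probability $1/2$. Otherwise it is a set of leaves that meets $A_t$, and by \eqref{eq:post} it errs with probability $w_t([n]\setminus A_t)/4$. In both cases the probability is at least $(u_t([n])-u_t(A_t))/4$. Summing over $t<\sigma$, and using \eqref{eq:G2} and $\beta\le1/8$, we obtain
\begin{equation}\label{eq:G3}
\E[\text{number of mistakes}]\ge\frac14\Big(\frac\Gamma2-Q\Big)\ge\frac\Gamma{16}.
\end{equation}

\textbf{Counting the exposed rounds.}
If $\Pr(\sigma=T+1)\ge1/2$, then $\Gamma\ge pT/2$ by \eqref{eq:G1}, and the lemma follows from \eqref{eq:G3}.

Suppose instead that $\Pr(\sigma\le T)>1/2$. On $\{\sigma=t\}$ with $t\le T$, the conditional probability given $\cF_t$ that $I$ is heavy at time $t$ equals $1-u_t([n])>1/2$. Combining this with \eqref{eq:ville}, the following event has probability at least $1/4-1/8=1/8$: we have $\sigma\le T$, the leaf $I$ is heavy at time $\sigma$, and $Z_t>n/8$ for all $t\le T$.

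On this event, let $t_1\le\sigma$ be the first time at which $I$ is heavy. Then $W_{t_1,I}>n\theta/8$, so the weight of $I$ was doubled at least $\log_2(n\theta/8)$ times before $t_1$. Each doubling took place in an exposed round $t<\sigma$ in which $I$ was light and belonged to $A_t$. By \eqref{eq:post}, the expected number of such rounds is exactly $Q$. Hence $Q\ge\frac18\log_2(n\theta/8)$. By \eqref{eq:G2}, we get $\Gamma\ge\frac1{16\beta}\log_2(n\theta/8)$, and \eqref{eq:G3} completes the proof.
\end{proof}

\paragraph{The lower bound for all parameters}
Let $\Phi=\min\{n/K,\Psi\}$ and $g=\min\{n/K,1/q\}$. By \eqref{eq:q}, we have $\Phi\le g\Lambda$. If $g<512$, then $\Phi=O(\log n)$ and Lemma~\ref{lmm:classic} already gives the lower bound. Otherwise, set
\[
s=\lfloor g/32\rfloor\ge16,\qquad\theta=\frac1{sK},\qquad\beta=\frac2s,\qquad p=\binom{sK}{K}^{-1}.
\]
Given $u$, divide the leaves into $sK$ blocks, possibly empty, by adding each leaf in turn to a block of smallest current $u$-mass. That block has mass at most $\theta$ before the addition, so every block ends with mass at most $2\theta$.

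Let $\nu_u$ be the law of the union $A$ of $K$ distinct blocks chosen uniformly at random. Then $u(A)\le2K\theta=\beta$ always, which gives (ii). Any $K$ leaves lie in at most $K$ blocks, which gives (i).

Since $es\le1/q$, we have $pT\ge(es)^{-K}T\ge q^KT=\Psi$. Also, using $q\ge1/\tau$,
\[
\frac{n\theta}8\ge\frac{4n}{Kg}=4\max\Big\{1,\frac{nq}K\Big\}\ge e+\frac n{K\tau}.
\]
Thus $\log_2(n\theta/8)\ge\Lambda$. Finally, $1/(8\beta)=s/16\ge g/1024$. Lemma~\ref{lmm:main} gives at least $\frac1{32}\min\{\Psi,g\Lambda/1024\}\ge2^{-15}\Phi$ mistakes in expectation. Together with Lemma~\ref{lmm:classic}, this proves $\MBr(n,K,T)=\Omega(\min\{T,\log n+\Phi\})$.

\paragraph{The lower bound for i.i.d.\ agents}
Suppose that $n\ge K\tau^2$. Then $z=n/(K\tau)$ satisfies $z\ge\tau\ge1/q$. Choose a universal constant $c_0\ge16$ such that $z'/(48\ln z')\ge\sqrt{e+z'}$ for all $z'\ge c_0$. If $1/q<c_0$, then $\Phi\le\Psi=O(\log n)$ and Lemma~\ref{lmm:classic} suffices.

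Otherwise, let $A$ contain each leaf independently with probability $q$, whatever $u$ is, and set
\[
p=q^K,\qquad\beta=2q,\qquad\theta=\frac q{6K\ln z}.
\]
Condition (i) is immediate. The variable $u(A)/\theta$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $q/\theta$. The Chernoff bound gives
\[
\Pr(u(A)>2q)\le e^{-q/(3\theta)}=z^{-2K}\le q^{K+1}\le\beta p.
\]
Since $u(A)\le1$, condition (ii) follows. Moreover, $n\theta/8\ge z/(48\ln z)\ge\sqrt{e+z}$, so $\log_2(n\theta/8)\ge\Lambda/2$. Lemma~\ref{lmm:main} now gives an i.i.d.\ environment that forces at least $\frac1{32}\min\{\Psi,\Lambda/(32q)\}=2^{-10}\Psi$ mistakes in expectation. Combining this with Lemma~\ref{lmm:classic} finishes the proof.\qed

\section{Proofs of Corollaries~\ref{cor:bits} and~\ref{cor:none}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:bits}]
By Theorems~\ref{thm:fix} and~\ref{thm:det}, the first two conditions are $n2^{-B/n}=O(\log n)$ and $n2^{-B}=O(\log n)$. Taking logarithms gives the stated forms.

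For the third, if $K=\Omega(\log n)$, then $\tau=n^{2/(K+1)}=O(1)$ and $\Psi\le\tau\Lambda=O(\log n)$. Conversely, suppose that $K=o(\log n)$ along a subsequence. Then $n/K=\omega(\log n)$. If $\tau\ge\sqrt n$, then $\Psi\ge\sqrt n$. If $\tau<\sqrt n$, then $\Lambda=\Theta(\log n)$ and $\Psi=\Lambda(n^2/\Lambda)^{1/(K+1)}=\omega(\log n)$. So Theorem~\ref{thm:rand} gives $\omega(\log n)$ mistakes along that subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:none}]
For $K=1$, we have $\Psi=\sqrt{T\ln(e+n/\sqrt T)}$. To drop the term $\log n$ from Theorem~\ref{thm:rand}, it suffices to check that $\min\{T,\log n\}=O(\Psi)$. If $T\le n$, then $\Psi\ge\sqrt{T\ln(n)/2}$. If $T>n$, then $\Psi\ge\sqrt n$. Either bound suffices.
\end{proof}

\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}
Write $v_t=|\VS_t|$. For an agent $z$, let $\kappa_t(z)$ be the number of members of $\VS_t$ that err on $z$. They occupy the first $\kappa_t(z)$ ranks if $z$ is negative, and the last $\kappa_t(z)$ ranks if $z$ is positive. Define $\ell_t=\E_{z\sim\cD}[\kappa_t(z)^2/v_t^2]$, which is determined by the rounds before $t$.

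\paragraph{Loss of the predictor}
A hypothesis that errs on $z$ has depth at most $\kappa_t(z)$. So if the deeper of $h,h'$ errs, both have depth at most $\kappa_t(z)$. This has probability at most $(2\kappa_t(z)/v_t)^2$. The loss of the predictor is therefore at most $\frac4T\sum_{t=1}^T\ell_t$.

\paragraph{Progress during training}
Let $Y_t=1-v_{t+1}/v_t\in[0,1]$. Since $v_{T+1}\ge1$, we have $\sum_tY_t\le\sum_t\ln(v_t/v_{t+1})\le\ln n$.

Number the hypotheses that err on the current agent, starting from their end of the ranking. The $j$-th is deployed with probability $1/v_t$, and its mistake removes at least $j$ hypotheses. Hence $\E[Y_t\mid\text{past}]\ge\ell_t/2$. Using $e^{-y}\le1-y/2$ on $[0,1]$, we get $\E[e^{-Y_t}\mid\text{past}]\le e^{-\ell_t/4}$, and so
\[
\E\exp\Big(\sum_{t=1}^T(\ell_t/4-Y_t)\Big)\le1.
\]
By Markov's inequality, with probability at least $1-\delta$ we have $\sum_t\ell_t\le4\ln(n/\delta)$. The loss is then at most $16\ln(n/\delta)/T\le\epsilon$.\qed

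\end{document}
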